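# Iterate Directions Can Hold a Randomized Subspace Method at a Saddle Point for Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace quasi-Newton method of Miyaishi, Nozawa, Poirion and Takeda searches an $m$-dimensional subspace of $\mathbb R^n$ spanned by recent iterates and sketched gradients. It finds approximate stationary points in polynomial time. We show that this guarantee cannot be extended to second-order stationary points, even with exact directional derivatives.

Let $m\ge10$, and take an $\ell_2$-regularized low-dimensional loss with a saddle at the origin and a regularization weight slightly below an explicit value. For sketch sizes between the dimension of the loss and a small multiple of $n$, the randomly initialized method contracts linearly toward the saddle for $e^{\Omega(n)}$ iterations, with probability $1-e^{-\Omega(n)}$. For $m=2$ and a fixed sketch size, the same happens at every well-conditioned quadratic saddle at the origin whose average curvature is positive, large, and comparable to the Hessian norm. On a quadratic instance of the first result, deleting the iterates from the subspace gives escape in polynomial time.

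## 1 Introduction

Many learning tasks lead to a smooth nonconvex problem

$$\min_{x\in\mathbb R^n}f(x)$$

in which $n$ is too large for full gradients to be convenient. A subspace method chooses $P_k\in\mathbb R^{n\times m}$ with $m\ll n$ and takes a step for

$$\min_{s\in\mathbb R^m}f(x_k+P_ks).\tag{1}$$

We study how the choice of $P_k$ affects which stationary point is approached.

**Existing works.** Miyaishi, Nozawa, Poirion and Takeda [1], building on Lee, Wang and Lin [2], fill half of $P_k$ with recent iterates. The other half holds gradient estimates, each made from $d$ Gaussian directional derivatives. They apply a safeguarded BFGS step with Armijo backtracking to (1), and prove a polynomial complexity bound for finding a small gradient. They do not address saddle points.

**Motivation.** This method decreases $f$ at every step and continually adds random directions. Noise usually helps descent methods leave strict saddles [3], so one might expect a polynomial second-order guarantee. However, $x_k$ lies in the range of $P_k$, so the search space in (1) always contains the origin. In regularized factorization models, the origin is typically a saddle. Can the iterate columns keep the method there despite the noise?

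**Contribution.** We prove that they can.

(1) We analyze Algorithm 1 of [1], including its BFGS update, eigenvalue safeguard and line search. Let $m\ge10$, and let $M_2$ be the upper safeguard. For low-dimensional losses that are stationary at the origin, with regularization weight slightly below $8/(m(m+2)M_2)$, the method approaches the origin for exponentially many iterations (Theorem 2). One instance has only three stationary points, and its Hessian at the saddle is a multiple of $\operatorname{diag}(1,\dots,1,-1)$.

(2) For $m=2$ and fixed $d$, no narrow parameter range is needed. The exponential bound holds for well-conditioned quadratics with large positive average curvature comparable to the Hessian norm. It holds for every safeguarded matrix chosen before the current sketch, and most eigenvalues may be negative (Theorem 3).

Both results include a constant scalar matrix in place of BFGS, so the effect does not need the quasi-Newton update. On a quadratic covered by (1), it disappears when the iterate columns are removed (Proposition 4).

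## 2 Related Work

### 2.1 Subspace Methods with Memory

Kozak et al. [4] analyze sketched gradient descent without memory. Kuruzov, Dorofeev and Gasnikov [5] show that several exact subspace methods with memory fail to accelerate on strongly convex functions. That is a polynomial loss in the condition number, whereas ours is exponential in the dimension.

### 2.2 Avoidance of and Attraction to Saddle Points

Gradient descent avoids strict saddles from almost every start, with a small constant step [6] or a modified Armijo search [7]. The closest negative results we know are the following.

Du et al. [8] make gradient descent take exponential time using a chain of saddles, an obstruction that perturbations remove. Lucchi, Orvieto and Solomou [9] show that a random step taken from the saddle itself can have exponentially small probability of sufficient decrease. Ziyin et al. [10] show that stochastic gradient descent with a large step can converge to a local maximum. Li [11] proves that stochastic subgradient methods can be attracted to nonminimizing points of nonsmooth functions.

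| | Smooth $f$ | Single bad point | Random steps | Descent method | Generic start |
|---|---|---|---|---|---|
| [8] | ✓ | | | ✓ | ✓ |
| [9] | ✓ | ✓ | ✓ | ✓ | |
| [10] | ✓ | ✓ | ✓ | | ✓ |
| [11] | | ✓ | ✓ | | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ | ✓ |

That shrinking the norm enlarges angular steps is familiar from work on weight decay [12]. One part of our proof uses the potential function of Byrd and Nocedal [13].

## 3 Analyzed Method

### 3.1 Sketched Gradient and Construction of $P_k$

Write $m=2\ell$ and $g_k=\nabla f(x_k)$. Let $Q_k\in\mathbb R^{n\times d}$ be independent standard Gaussian matrices, and set

$$u_k=\frac{x_k}{\|x_k\|},\qquad p_k=\frac{Q_kQ_k^\top g_k}{\|Q_kQ_k^\top g_k\|},\qquad P_k=[u_k,\dots,u_{k-\ell+1},\,p_k,\dots,p_{k-\ell+1}].$$

The columns with negative index, called the initial columns, are arbitrary fixed unit vectors. Our column order differs from [1] by a fixed permutation, which does not affect the iterates.

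### 3.2 Approximate Inverse Hessian

Let

$$\operatorname{BFGS}(H,s,y)=\Big(I-\frac{sy^\top}{s^\top y}\Big)H\Big(I-\frac{ys^\top}{s^\top y}\Big)+\frac{ss^\top}{s^\top y}.$$

For $0<M_1\le M_2$, the map $\operatorname{clip}$ moves each eigenvalue of a symmetric matrix to the nearest point of $[M_1,M_2]$.

### 3.3 Algorithm

We follow the pseudocode of Algorithm 1 in [1], with exact directional derivatives. Given $x_0$, $H_0$ and $\beta,c\in(0,1)$, iteration $k$ is as follows.

1. Draw $Q_k$ and form $P_k$.
2. Take the largest $\alpha_k\in\{1,\beta,\beta^2,\dots\}$ for which $s_k=-\alpha_kH_kP_k^\top g_k$ satisfies $f(x_k+P_ks_k)\le f(x_k)+c\,g_k^\top P_ks_k$.
3. Set $x_{k+1}=x_k+P_ks_k$ and $y_k=P_k^\top(g_{k+1}-g_k)$.
4. Set $H_{k+1}=\operatorname{clip}(\operatorname{BFGS}(H_k,s_k,y_k))$.

## 4 Saddle Escape Time

We begin with an elementary fact about Gaussian matrices. Appendix A contains all proofs.

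**Lemma 1.** *Given the past, $p_k$ has the law of*

$$\frac{\sqrt U\,\hat g+w}{\sqrt{U+\|w\|^2}},\qquad \hat g=g_k/\|g_k\|,$$

*where $U$ is chi-square with $d$ degrees of freedom and $w$ is an independent standard Gaussian vector in $\hat g^\perp$. In particular, $\mathbb E(p_k^\top\hat g)^2=d/(n+d-1)$.*

Our first theorem concerns the following class of functions.

**Assumption 1.** There is a subspace $E$ with $\dim E\le d$ and orthogonal projector $\Pi$ such that, for $\|x\|\le r_0$,

$$\nabla f(x)=\lambda\big(x+v(x)+\tilde v(x)\big),\qquad v(x)\in E,\quad \|v(x)\|\le K\|\Pi x\|,\quad \|\tilde v(x)\|\le\kappa\|x\|^2/r_0 .$$

The model case is $f(x)=\frac\lambda2\|x\|^2+h(\Pi x)$, where $\nabla h(0)=0$ and $\nabla h$ is $K\lambda$-Lipschitz. There $\tilde v=0$ and $r_0$ is arbitrary.

### 4.1 Subspaces with Several Iterates

**Theorem 2.** *Fix an even $m\ge10$, numbers $0<M_1\le h_0\le M_2$, $\beta\in(0,1)$, $c\in(0,3/4]$ and $K\ge1$. Let $H_0=h_0I$ and*

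$$\lambda_*=\frac{8}{m(m+2)M_2}.$$

*There is $\epsilon_0>0$ such that every $\lambda\in((1-\epsilon_0)\lambda_*,\lambda_*)$ admits a $\kappa>0$ with the following property.*

*Suppose that $1\le d\le\kappa n$, that Assumption 1 holds, and that $x_0$ is uniform on the sphere $\|x\|=r_0$. Then, with probability at least $1-e^{-\kappa n}$, for all $k\le e^{\kappa n}$,*

$$\alpha_k=1,\qquad \|x_{k+1}\|\le(1-\lambda M_1/2)\|x_k\|,\qquad f(x_k)>f(0).\tag{2}$$

The constant $\kappa$ does not depend on $n$, $d$, $f$ or $r_0$. By a union bound, polynomially many independent restarts do not help.

Here is the intuition. Suppose that $H_k=I$, $g_k\approx\lambda x_k$, and the stored iterates are nearly parallel. Tangentially to the sphere,

$$(1-\lambda\ell)(u_{k+1}-u_k)\approx\lambda\sum_{j<\ell}(u_k-u_{k-j})+\text{sketch terms}.$$

Thus the stored iterates give the direction $u_k$ momentum, whose total coefficient reaches $1$ at $\lambda=\lambda_*$. At $\lambda=(1-\epsilon)\lambda_*$, each sketch is amplified by $1/\epsilon$. The drift toward negative curvature then grows like $1/\epsilon$. The diffusion, which in high dimension pulls $u_k$ toward $E^\perp$, grows like $1/\epsilon^2$ and wins. The Armijo test does not intervene, because shrinking $\|x_k\|$ already gives ample decrease.

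### 4.2 Subspaces with One Iterate or None

Call $(H_k)$ *admissible* if $M_1I\preceq H_k\preceq M_2I$ and $H_k$ is determined before $Q_k$ is drawn. The rule that produces it may know $f$.

**Theorem 3.** *Let $m=2$, and fix $d$, $M_1$, $M_2$, $\beta$, $c$ and $K\ge1$. There are $L_0,n_0,\kappa>0$ with the following property.*

*Let $n\ge n_0$, $L\ge L_0$ and $f(x)=\frac L2x^\top Sx$. Suppose that $S$ is symmetric, that its eigenvalues have moduli in $[1/K,1]$, and that $\operatorname{tr}S\ge n/K$. Use any admissible $(H_k)$, and let $x_0$ be uniform on a sphere centered at $0$. Then, with probability at least $1-e^{-\kappa n}$, for all $k\le e^{\kappa n}$,*

$$0<\kappa L\|x_k\|^2\le f(x_k)\le(1-\kappa)^kf(x_0).$$

With $K=200$, for example, 99% of the eigenvalues may be negative.

For comparison, consider the quadratic

$$f_0(x)=\tfrac\lambda2\big(\|x\|^2-2(x^{(n)})^2\big),$$

where $x^{(n)}$ is the last coordinate. It satisfies Assumption 1 with $K=2$. Every $\lambda$ in Theorem 2 has $\lambda M_2\le1/15$.

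**Proposition 4.** *Let $f=f_0$, $\lambda M_2\le1/15$ and $c\le3/4$. Use $P_k=[p_k]$ and admissible scalars $H_k$. There is a constant $C$, depending only on $\lambda M_1$, such that for $d\le n/C$ and every $x_0\ne0$,*

$$\mathbb E\min\{k:f(x_k)<f(0)\}\le Cn^2/d .$$

## 5 Examples

Take $\lambda$ and $\kappa$ as in Theorem 2.

**Three stationary points.** Let $f(x)=\frac\lambda2\|x\|^2+2\lambda\cos x^{(n)}$. Its gradient and Hessian have dimension-free Lipschitz constants. Its stationary points are two global minimizers and the origin, where the Hessian is $\lambda\operatorname{diag}(1,\dots,1,-1)$. Assumption 1 holds with $K=2$ for every $r_0$.

Since $f(0)-\min f>0.8\lambda$, every iterate covered by (2) has optimality gap above $0.8\lambda$. If $r_0\le1/2$, the Hessian at each of them also has an eigenvalue below $-3\lambda/4$. Hence the method has no subexponential complexity bound for second-order stationarity, even at constant accuracy.

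**Regularized rank-one factorization.** Let $f(x)=\frac14\|xx^\top-M\|_F^2+\frac\lambda2\|x\|^2$, where $M\succeq0$ has rank at most $d$ and $\lambda<\|M\|\le K\lambda$. The origin is a strict saddle. Since $\nabla f(x)=\lambda x-Mx+\|x\|^2x$, Assumption 1 holds when $r_0^2\le\kappa\lambda$.

## 6 Conclusion

The first-order guarantee of [1] cannot be upgraded to a second-order guarantee in subexponential time. The obstruction comes from using the iterates themselves as search directions.

**Limitation and future work.** Both lower bounds need the saddle to be at the origin and $n$ to be large. The interval in Theorem 2 may be narrow, and we have not estimated the constants. We do not treat $m\in\{4,6,8\}$ or finite differences, and we do not prove a matching $e^{O(n)}$ upper bound. The behavior for $m\ge10$ and $\lambda>\lambda_*$ remains open.

## References

1. T. Miyaishi, R. Nozawa, P.-L. Poirion, A. Takeda. Subspace quasi-Newton method with gradient approximation. arXiv:2406.01965.
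2. C.-P. Lee, P.-W. Wang, C.-J. Lin. Limited-memory common-directions method for large-scale optimization: convergence, parallelization, and distributed optimization. *Math. Program. Comput.*, 2022.
3. C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
4. D. Kozak, S. Becker, A. Doostan, L. Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. *Comput. Optim. Appl.*, 2021.
5. I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.
6. J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406.
7. A.-A. Muşat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.
8. S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
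9. A. Lucchi, A. Orvieto, A. Solomou. On the second-order convergence properties of random search methods. arXiv:2110.13265.
10. L. Ziyin, B. Li, J. Simon, M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774.
11. J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298.
12. Z. Li, S. Arora. An exponential learning rate schedule for deep learning. ICLR, 2020.
13. R. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.

## A Proofs

### A.1 Proof of Lemma 1

The vector $a=Q_k^\top\hat g$ and the matrix $Q'=(I-\hat g\hat g^\top)Q_k$ are independent, and

$$Q_kQ_k^\top\hat g=\|a\|\big(\|a\|\hat g+Q'a/\|a\|\big).$$

Given $a$, the vector $Q'a/\|a\|$ is standard Gaussian in $\hat g^\perp$. Consequently $(p_k^\top\hat g)^2$ has the law $\operatorname{Beta}(d/2,(n-1)/2)$. ∎

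### A.2 Proof of Theorem 2

The argument is deterministic until its last step. We linearize the method around a state in which the stored iterates are parallel, show that this state is stable and is reached, and then bound $\|\Pi u_k\|$.

Replacing $f$ by $M_2f$ and $H_k$ by $H_k/M_2$ leaves the iterates unchanged, so assume $M_2=1$. Put

$$\lambda=(1-\epsilon)\lambda_*,\qquad t=\lambda\ell\le\tfrac13,\qquad q=1-t,\qquad \zeta=\epsilon^{2/3}.$$

Then $\lambda\ell(\ell-1)/2=q-\epsilon$.

Constants $C$ and $O(\cdot)$ depend only on $\ell,M_1,K$. A subscript $\epsilon$ allows dependence on $\epsilon$ too. We first choose $\epsilon$ small, then $\delta$ small in terms of $\epsilon$, and finally $\kappa\le\delta$.

Split vectors of $\mathbb R^m$ into two halves, each indexed by $j=0,\dots,\ell-1$, and let $\iota=(\mathbf 1;0)$. The *compression* of a matrix is its diagonal block on $\iota^\perp$.

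**Lemma 5 (one update).** *Let $M_1I\preceq H\preceq I$ have compression $D$. Let $\chi,\xi,\xi^+\perp\iota$ have norms at most a sufficiently small $X$, and suppose $H(\iota+\chi)=\iota+\chi$. Then*

$$s:=H(\iota+\xi)=\iota+(I-D)\chi+D\xi+O(X^2).$$

*Let $\hat t\in[t/2,1/2]$ and $y=\iota+\xi-(1-\hat t)(\iota+\xi^+)$. Then $\operatorname{clip}(\operatorname{BFGS}(H,s,y))$ has compression $D+O(X^2)$ and fixes a vector $\iota+\chi_+$, where $\chi_+\perp\iota$ and*

$$\chi_+=\Lambda\chi+(I-\Lambda)\xi^++O(X^2),\qquad\Lambda=(I-D)(I-\hat tD)^{-1}.$$

*Proof.* Dividing all vectors by $\sqrt\ell$, assume $\|\iota\|=1$. The eigenvector equation gives $H\iota=\iota+(I-D)\chi+O(X^2)$. This yields the formula for $s$, and $s^\top y=\hat t+O(X^2)$.

Let $\tilde H=\operatorname{BFGS}(H,s,y)$. For a unit vector $w\perp\iota$ we have $s^\top w=O(X)$, $\iota^\top Hw=O(X)$ and

$$(I-ys^\top/s^\top y)w=w+O(X)\iota+O(X^2).$$

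Hence $\tilde H$ has compression $\tilde D=D+O(X^2)$. Let $\tilde b$ be the component of $\tilde H\iota$ in $\iota^\perp$. The secant equation $\tilde Hy=s$ gives $\tilde H\iota=\iota/\hat t+O(X)$. Projecting the same equation on $\iota^\perp$ gives

$$\hat t\,\tilde b=(I-D)\chi+(1-\hat t)D\xi^++O(X^2).$$

Since $1/\hat t\ge2$ and $D\preceq I$, the top eigenvalue $\nu=1/\hat t+O(X)$ of $\tilde H$ is simple. Its eigenvector is $\iota+\chi_+$ with $\chi_+=(\nu I-\tilde D)^{-1}\tilde b$, which gives the stated formula.

A unit vector orthogonal to $\iota+\chi_+$ has $\iota$-component $O(X)$. Its Rayleigh quotient is therefore within $O(X^2)$ of $[M_1,1]$, so clipping changes the other eigenvalues by $O(X^2)$. It also replaces $\nu$ by $1$, which changes the compression by $O(\|\chi_+\|^2)$. ∎

We now define the quantities to be tracked. Let $J_k=\{k-\ell+1,\dots,k\}$ and

$$r_k=\|x_k\|,\qquad z_k=\|\Pi u_k\|,\qquad \Delta_k=u_k-u_{k-1},$$

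$$\pi_{i,k}=p_i^\top u_k,\qquad \rho_k=p_k^\top g_k/\|g_k\|,\qquad \nu_k=\kappa r_k/r_0 .$$

Let $\mathcal V_k$ be the span of $E$, $g_k$ and the columns of $P_k$ other than $p_k$. Let $\sigma_k$ be the norm of the projection of $p_k$ on $\mathcal V_k$.

When $H_k$ fixes a vector $\iota+\chi_k$ with $\chi_k\perp\iota$, put

$$\phi_k=\max_{j\in J_k}\|u_k-u_j\|,\qquad \psi_k=\max_{j\in J_k}\|\Pi(u_k-u_j)\|,$$

$$X_k=\|\chi_k\|+\max_{i\in J_k}\sigma_i+\max_{i,j\in J_k}|\pi_{i,j}|,$$

$$Y_k=X_k+\phi_k^2+\psi_k+\nu_k,\qquad R_k=\zeta X_k+\phi_k^2+\psi_k+\nu_k .$$

Here $Y_k$ will bound the linear terms and $R_k$ the errors. The first $\chi_k$ comes from Lemma 8, and later ones from Lemma 5.

Call a time $k\ge\ell$ **regular** if $\chi_k$ is defined and

$$0<r_k\le r_0,\qquad z_k\le\zeta,\qquad X_k+\phi_k\le\sqrt\delta .$$

At a regular time, $Y_k+\phi_k\le\zeta^2$ and $Y_k^2\le\zeta Y_k\le R_k\le Y_k$. Also $\|\Pi p_i\|\le X_k$ and $|p_i^\top p_j|\le X_k$ for distinct $i,j\in J_k$.

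Let $D_k$ be the compression of $H_k$, and set

$$\Lambda_k=(I-D_k)(I-tD_k)^{-1},\qquad \xi_k=(0;(\pi_{k-j,k})_j),\qquad\xi_k^+=(0;(\pi_{k-j,k+1})_j).$$

Let $b_k$ be the second half of $a_k=(I-D_k)\chi_k+D_k\xi_k$. Finally, write

$$(A_k;B_k)=-s_k/r_k,\qquad \bar q_k=1-\sum_jA_{k,j},\qquad\tau_k=r_{k+1}/r_k-\bar q_k .$$

The update of $x_k$ is then the identity

$$\bar q_k\Delta_{k+1}=\sum_jA_{k,j}(u_k-u_{k-j})-\sum_jB_{k,j}p_{k-j}-\tau_ku_{k+1}.\tag{3}$$

**Lemma 6 (one iteration).** *If $k$ is regular, then (2) holds at $k$, the vector $\chi_{k+1}$ is defined, and*

$$A_{k,j}=\lambda+O(\zeta^2),\qquad B_k=\lambda b_k+O(R_k),\qquad r_{k+1}/r_k=q+O(\zeta^2),\tag{4}$$

$$\phi_k^2/C-CY_k^2\le\tau_k\le C(\phi_k^2+Y_k^2),\tag{5}$$

$$\chi_{k+1}=\Lambda_k\chi_k+(I-\Lambda_k)\xi_k^++O(R_k),\qquad D_{k+1}=D_k+O(Y_k^2).\tag{6}$$

*For $i\in J_k$,*

$$q\pi_{i,k+1}=\pi_{i,k}-\lambda\sum_{j\in J_k}\pi_{i,j}-\lambda b_{k,k-i}+O(R_k),\qquad \pi_{k,i}=\rho_k+O(R_k).\tag{7}$$

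*There are fixed weights $\omega_0,\dots,\omega_{\ell-2}\ge0$, with sum at most $1-\epsilon/2$, such that*

$$\begin{aligned}\|\Delta_{k+1}\|&\le\textstyle\sum_i\omega_i\|\Delta_{k-i}\|+CY_k,\\ \|\Pi\Delta_{k+1}\|&\le\textstyle\sum_i\omega_i\|\Pi\Delta_{k-i}\|+C(Y_k^2+\zeta|\tau_k|).\end{aligned}\tag{8}$$

*Proof.* Assumption 1 gives $g_k=\lambda r_k(u_k+v_k+O(\nu_k))$, with $v_k\in E$, $\|v_k\|\le K\zeta$ and $|u_k^\top v_k|\le K\zeta^2$. For $j\in J_k$,

$$(u_j-u_k)^\top(u_k+v_k)=O(\phi_k^2+\psi_k),\qquad p_j^\top v_k=O(\zeta X_k).$$

Therefore

$$P_k^\top g_k=\Gamma(\iota+\xi'),\qquad\Gamma=\lambda r_k(1+O(\zeta^2)),\qquad\xi'\perp\iota,\quad \xi'=\xi_k+O(R_k).\tag{9}$$

Lemma 5 gives the first two parts of (4) for the unit trial step. The trial point is $x'=r_k(\bar q_ku_k+O(\phi_k+Y_k))$. This gives the third part, as well as $\|\Pi x'\|\le2\zeta\|x'\|$.

Integrating $\nabla f$ along rays shows that $f(x)-f(0)=\frac\lambda2\|x\|^2(1+O(\zeta^2))$ at $x_k$ and at $x'$. Hence

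$$\frac{f(x_k)-f(x')}{g_k^\top(x_k-x')}=\frac{1+q}2+O(\zeta^2)>\frac34 .$$

So the unit step is accepted, (2) holds, and $\Delta_{k+1}=O(\phi_k+Y_k)$.

The inner product of (3) with $u_k$ reads

$$\tau_k\,u_k^\top u_{k+1}=\frac{\bar q_k}2\|\Delta_{k+1}\|^2+\frac12\sum_jA_{k,j}\|u_k-u_{k-j}\|^2-\sum_jB_{k,j}\pi_{k-j,k},$$

which proves (5).

Taking norms in (3) and in its projection on $E$ gives (8), with $\omega_i=(1+C\zeta^2)\lambda(\ell-1-i)/q$. These weights sum to $(1+C\zeta^2)(1-\epsilon/q)\le1-\epsilon/2$.

The inner product of the update with $p_i$ gives the first part of (7). The second holds because $u_i-g_k/\|g_k\|$ lies in $\mathcal V_k$ and has norm $O(\zeta)$.

For $j\in J_k$, both $\|u_{k+1}-u_j\|^2$ and $\|\Pi(u_{k+1}-u_j)\|$ are now known to be $O(R_k)$. The computation behind (9) thus gives $P_k^\top g_{k+1}=(1-\hat t)\Gamma(\iota+\xi'')$, with $\hat t=t+O(\zeta^2)$, $\xi''\perp\iota$ and $\xi''=\xi_k^++O(R_k)=O(Y_k)$. BFGS is invariant under a common scaling of $s$ and $y$, so Lemma 5 gives (6). ∎

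From now on, suppose that $\sigma_k\le\delta$ at all times considered. At a regular time, Lemma 6 then implies

$$X_{k+1}+\phi_{k+1}\le C(X_k+\phi_k+\delta).\tag{10}$$

**Lemma 7 (stability).** *Let $\mathcal I=[k_1,k_2]$ consist of regular times, and let $\gamma\in[1-\epsilon^2,1]$. For a sequence $w$, put $\|w\|_{\mathcal I}^2=\sum_{k\in \mathcal I}\gamma^{k_2-k}\|w_k\|^2$. With $\delta_1=\delta+X_{k_1}+\phi_{k_1}$,*

$$\|Y\|_{\mathcal I}\le C\|\sigma\|_{\mathcal I}+C_\epsilon\delta_1,\qquad\|R\|_{\mathcal I}\le2\zeta\|Y\|_{\mathcal I}+C_\epsilon\delta_1,\qquad\|\phi\|_{\mathcal I}\le C_\epsilon(\|Y\|_{\mathcal I}+\delta_1).$$

*Proof.* By (10), the first $\ell$ times contribute $O(\delta_1)$ to every norm below. A shift by at most $\ell$ changes the weights by a factor $1+O(\epsilon^2)$. Thus (8) and (5) give

$$\|\phi\|_{\mathcal I}\le\frac C\epsilon(\|Y\|_{\mathcal I}+\delta_1),\qquad\|\psi\|_{\mathcal I}\le\frac C\epsilon\Big(\sqrt\delta\,(\|Y\|_{\mathcal I}+\|\phi\|_{\mathcal I})+\delta_1\Big).$$

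Also $\phi_k^2\le\sqrt\delta\,\phi_k$, and $\|\nu\|_{\mathcal I}=O(\delta)$ because $r_k$ decays geometrically. This proves the last two claims. For the first, put $\mathcal E=\|\sigma\|_{\mathcal I}+\|R\|_{\mathcal I}+\delta_1$.

*The sketch components.* Define $\theta_j=0$ for $j<0$, $\theta_0=1$, and

$$q\theta_{j+1}=\theta_j-\lambda\sum_{i=0}^{\ell-1}\theta_{j-i}\qquad(j\ge0).$$

Let $F$ and $F'$ be the $\ell\times\ell$ lower triangular matrices with entries $F_{jh}=\frac\lambda q\theta_{j-h}$ and $F'_{jh}=\frac\lambda q\theta_{j-h-1}$. Constant sequences solve the homogeneous part of (7). Hence, for $j<\ell$ and $[i,i+j]\subset \mathcal I$,

$$\pi_{i,i+j+1}=\rho_i-\sum_{h\le j}F_{jh}\,b_{i+h,h}+O(R_i+\dots+R_{i+j}).\tag{11}$$

The same formula holds for $\pi_{i,i+j}$ with $F'$ in place of $F$.

The identity $q(\theta_{j+1}-\theta_j)=\lambda\sum_i(\theta_j-\theta_{j-i})$ shows that $\theta_j$ is nondecreasing. Since $\lambda/q\le2/(\ell(\ell-1))$, it follows that $\theta_j\le(1+2/\ell)^j$. Therefore

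$$G:=\|F\|_F^2+\|F'\|_F^2\le\frac4{\ell^2(\ell-1)^2}\sum_{j=0}^{\ell-1}(2\ell-1-2j)(1+2/\ell)^{2j}.$$

The right side is below $0.80$ for $\ell=5$ and below $0.56$ for $\ell=6$. For $\ell\ge7$, use $\sum_{j<\ell}(\ell-j)a^j\le a^{\ell+1}/(a-1)^2$ with $a=(1+2/\ell)^2$. This bounds the right side by $e^4(\ell+2)^2/(2(\ell^2-1)^2)<0.97$. So $G<0.97$ in all cases.

Apply (11) to each sketch $i$ and sum the weighted squares. Each entry of $b$ belongs to only one sketch. The variation of the weights costs $O(\epsilon^2\|a\|_{\mathcal I})=O(\|R\|_{\mathcal I})$. We obtain

$$\|\xi^+\|_{\mathcal I}\le\|F\|_F\|a\|_{\mathcal I}+C\mathcal E,\qquad\|\xi\|_{\mathcal I}\le\|F'\|_F\|a\|_{\mathcal I}+C\mathcal E .$$

*The BFGS matrix.* The eigenvalues of $I-\Lambda_k$ lie in $[qM_1,1]$. So (6) can be written as $\chi_{k+1}=\Lambda_k\chi_k+(I-\Lambda_k)w_k$, with $w_k=\xi_k^++O(R_k)$. Let $V_k=\chi_k^\top(I-\Lambda_k)^{-1}\chi_k$. Convexity of the square in each eigendirection of $\Lambda_k$, together with $D_{k+1}-D_k=O(Y_k^2)$, gives

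$$V_{k+1}-V_k\le\|w_k\|^2-\|\chi_k\|^2+O(R_k^2).$$

The weighted sum of the left side is at least $-C\delta_1^2-C\epsilon^2\|\chi\|_{\mathcal I}^2$. Since $\epsilon\|\chi_k\|\le R_k$, we get $\|\chi\|_{\mathcal I}\le\|\xi^+\|_{\mathcal I}+C\mathcal E$.

*Combining the bounds.* From $(I-D_k)^2+D_k^2\preceq I$ we have $\|a_k\|^2\le\|\chi_k\|^2+\|\xi_k\|^2$. Hence $\|a\|_{\mathcal I}\le\sqrt G\,\|a\|_{\mathcal I}+C\mathcal E$, so $a$, $\chi$ and $\xi$ all have norm $O(\mathcal E)$.

Each $\pi_{i,j}$ in $X_k$ is bounded by $\sigma_i$ if $j\le i$, and is an entry of $\xi_j$ otherwise. Thus $\|Y\|_{\mathcal I}\le C\mathcal E$. Insert the bound for $\|R\|_{\mathcal I}$ and absorb the term $2C\zeta\|Y\|_{\mathcal I}$. ∎

**Lemma 8 (initial phase).** *There are $k_0\ge\ell$ and $\delta_0\in(0,\delta]$, independent of $n,d,f,r_0$, with the following property. Suppose that $\kappa$, $\sigma_0,\dots,\sigma_{k_0}$, and the norm of the projection of $u_0$ on the span of $E$ and the initial columns are all at most $\delta_0$. Then (2) holds for $k<k_0$, and $k_0$ is regular with $X_{k_0}+\phi_{k_0}+z_{k_0}\le\delta$.*

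*Proof.* Let $\iota_k$ be the indicator vector of the first $\min(k+1,\ell)$ coordinates. Define $H_0^\circ=h_0I$ and

$$t_k=\lambda\,\iota_k^\top H_k^\circ\iota_k\in[\lambda M_1,t],\qquad\tilde H_{k+1}^\circ=\operatorname{BFGS}(H_k^\circ,H_k^\circ\iota_k,t_k\iota_k),\qquad H_{k+1}^\circ=\operatorname{clip}\tilde H_{k+1}^\circ .$$

By induction, $H_k^\circ$ acts as $h_0I$ on the coordinates outside the support of $\iota_k$. So $H_k^\circ\iota_k$ is supported within that of $\iota_k$.

We claim that, for each fixed $k$, we have $u_k=u_0+o(1)$ and $H_k=H_k^\circ+o(1)$, uniformly as $\delta_0\to0$. If this holds up to time $k$, then $P_k^\top g_k=\lambda r_k(\iota_k+o(1))$, and the trial point is $r_k((1-t_k)u_0+o(1))$. The Armijo ratio tends to $1-t_k/2\ge5/6$, so (2) holds. Moreover $y_k=-\lambda r_k(t_k\iota_k+o(1))$. Continuity of BFGS and clip completes the induction.

For $k\ge\ell$, put $h_k=\iota^\top H_k^\circ\iota/\ell$. The inverse form of the BFGS formula gives

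$$(\tilde H_{k+1}^\circ)^{-1}=(H_k^\circ)^{-1}+(t-1/h_k)\,\iota\iota^\top/\ell .\tag{12}$$

Following [13], let $\varphi(x)=x-1-\log x$ and $\Psi(H)=\operatorname{tr}\varphi(H^{-1})\ge0$. In (12), the trace changes by $t-1/h_k$ and the determinant is multiplied by $th_k$. So $\Psi$ changes by $\varphi(t)-\varphi(1/h_k)$.

By the secant equation, $\tilde H_{k+1}^\circ$ has Rayleigh quotient $1/t$ at $\iota$. Clipping therefore lowers $\Psi$ by at least $\varphi(t)$. It follows that $\sum_k\varphi(1/h_k)<\infty$, so $h_k\to1$. As $H_k^\circ\preceq I$, this implies $H_k^\circ\iota\to\iota$.

By (12), the top eigenvalue of $\tilde H_k^\circ$ tends to $1/t\ge3$, its eigenvector tends to the direction of $\iota$, and the other eigenvalues are at most $1+o(1)$. Take $k_0$ large and then $\delta_0$ small. Before clipping, the actual matrix at time $k_0$ has an eigenvalue above $1$ with eigenvector $\iota+\chi_{k_0}$, where $\|\chi_{k_0}\|\le\delta/2$. After clipping, it fixes this vector. All other terms in $X_{k_0}+\phi_{k_0}+z_{k_0}$ tend to $0$ with $\delta_0$. ∎

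Assume the hypotheses of Lemma 8, and apply Lemma 7 from time $k_0$ with $\gamma=1-\epsilon^2$. As long as the times remain regular,

$$Y_k+\phi_k=O_\epsilon(\delta).\tag{13}$$

By (10), this also holds one step later. So the first irregular time after $k_0$ must have $z_k>\zeta$. The next lemma prevents this.

**Lemma 9 (one block).** *Suppose that the times $k_0,\dots,k_1$ are regular and $z_{k_1}\le\zeta/2$. Suppose also that, on the block $k_1\le k<k_1+T$,*

$$\sum\sigma_k^2\le8(m+2)\epsilon^3,\qquad\sum\rho_k\ge\Theta/7,\qquad\text{where }\Theta=\sqrt{T\epsilon^3}.\tag{14}$$

*Then all times up to $k_1+T$ are regular, and $z_{k_1+T}\le\zeta/2$.*

*Proof.* Sums run at first over any initial segment of the block that consists of regular times. By (13), boundary terms are $O_\epsilon(\delta)$, and we absorb them into the displayed errors. Lemma 7 with $\gamma=1$ gives

$$\sum Y_k^2=O(\epsilon^3),\qquad\sum R_k^2=O(\zeta^2\epsilon^3).\tag{15}$$

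*Step 1: an energy identity.* Let

$$W_k=\epsilon u_k+\lambda\sum_{j=1}^{\ell-1}(\ell-j)(u_k-u_{k-j}).$$

Since $\lambda\ell(\ell-1)/2=q-\epsilon$, we have $W_{k+1}-W_k=q\Delta_{k+1}-\lambda\sum_j(u_k-u_{k-j})$. By (3),

$$W_{k+1}-W_k=-\sum_jB_{k,j}p_{k-j}-\tau_ku_{k+1}+e_k,\qquad e_k=\sum_j(A_{k,j}-\lambda)(u_{k+1}-u_{k-j}).\tag{16}$$

Take the inner product with $W_k+W_{k+1}=2\epsilon u_{k+1}+O(\phi_k+Y_k)$ and sum over $k$. The left side telescopes to $O_\epsilon(\delta)$. Using (5) and $u^\top(u-u')=\frac12\|u-u'\|^2$ for unit vectors, the last two terms at time $k$ contribute

$$-2\epsilon\tau_k+O\big(\zeta^2(\phi_k^2+Y_k^2)\big).$$

Group the remaining terms by sketch. If the times $i,\dots,i+\ell-1$ lie in the segment, let

$$N_{i,j}=\sum_{h<j}B_{i+h,h},\qquad N_i=N_{i,\ell}.$$

We have $p_i^\top W_i=O(\epsilon\sigma_i)$, because $W_i\in\mathcal V_i$. The inner product of (16) with $p_i$ then gives

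$$p_i^\top W_{i+j}=-N_{i,j}+O(R_i+\dots+R_{i+\ell-1})\qquad(0\le j\le\ell).$$

The main contribution of sketch $i$ is therefore $\sum_jB_{i+j,j}(N_{i,j}+N_{i,j+1})=N_i^2$. By (15) and Cauchy–Schwarz, the errors total $O(\zeta\epsilon^3)$. With $\bar\tau=\sum\tau_k$, we obtain

$$2\epsilon\bar\tau=\sum N_i^2+O\Big(\zeta\epsilon^3+\zeta^2\sum\phi_k^2\Big).$$

Here $\sum N_i^2=O(\epsilon^3)$, and (5) gives $\sum\phi_k^2\le C|\bar\tau|+C\epsilon^3$. Since $\zeta^2=\epsilon^{4/3}$ is much smaller than $\epsilon$, we get $\bar\tau=O(\epsilon^2)$. Using (5) again,

$$\sum|\tau_k|=O(\epsilon^2),\qquad2\epsilon\bar\tau=\sum N_i^2+O(\epsilon^{10/3}).\tag{17}$$

*Step 2: the block is regular.* Summing the second inequality of (8) gives

$$\sum\|\Pi\Delta_{k+1}\|\le\frac C\epsilon(\epsilon^3+\zeta\epsilon^2)=O(\zeta\epsilon).\tag{18}$$

So $z\le\zeta$ at the time following the segment, and that time is regular. By induction, all times up to $k_1+T$ are regular. Sums now run over the whole block.

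*Step 3: the net coefficients $N_i$ do not cancel.* Let a bar denote a sum over the block, and let $D=D_{k_1}$. By (15) and (6),

$$\bar Y=O(\Theta),\qquad\bar R=O(\zeta\Theta),\qquad D_k=D+O(\epsilon^3).$$

Summing (6) gives $\bar\chi=\bar\xi^++O(\zeta\Theta)$. Hence $\bar a=(I-D)\bar\xi^++D\bar\xi+O(\zeta\Theta)$.

Put $\mathbf j=(0;\mathbf 1)$. Extend $F$ and $F'$ to $\iota^\perp$ by letting them act on the second half and annihilate the first. Summing (11) and its counterpart for $F'$ gives

$$(I+M)\bar a=\bar\rho\,\mathbf j+O(\zeta\Theta),\qquad M=(I-D)F+DF',\qquad\|M\|\le\sqrt G .$$

The vector $w=(I+M)^{-1}\mathbf j$ satisfies $\|\mathbf j-w\|=\|Mw\|\le\|w\|$, so $\mathbf j^\top w\ge\ell/2$. By (14),

$$\sum N_i=\lambda\,\mathbf j^\top\bar a+O(\zeta\Theta)\ge\Theta/C .$$

Cauchy–Schwarz gives $\sum N_i^2\ge\epsilon^3/C$. By (17), $\epsilon^2/C\le\bar\tau\le C\epsilon^2$.

*Step 4: the component in $E$.* Project (16) on $E$ and sum. The sketch terms total $O(\sum Y_k^2)=O(\epsilon^3)$. By (18), the terms $\Pi e_k$ total $O(\zeta^3\epsilon)=O(\epsilon^3)$. By (17) and (18), $\sum\tau_k\Pi u_{k+1}=\bar\tau\,\Pi u_{k_1}+O(\epsilon^3)$. Thus

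$$\epsilon\,\Pi u_{k_1+T}=(\epsilon-\bar\tau)\,\Pi u_{k_1}+O(\epsilon^3).$$

It follows that $z_{k_1+T}\le(1-\epsilon/C)\zeta/2+C\epsilon^2$. This is at most $\zeta/2$ for small $\epsilon$, because $\epsilon\zeta=\epsilon^{5/3}$. ∎

**Completion of the proof.** Let $T=\lceil\epsilon^3n/d\rceil$. For small $\kappa$ we have $T\le2\epsilon^3n/d$. Also $n\ge1/\kappa$ is large, and $2d+m\le\delta_0^2n/4$.

Before drawing $Q_k$, enlarge $\mathcal V_k$ to dimension exactly $d+m$. By Lemma 1,

$$\rho_k^2=\frac{U_k}{U_k+U_k'+U_k''},\qquad\sigma_k^2\le\frac{U_k+U_k'}{U_k''},$$

where $U_k,U_k',U_k''$ are chi-square with $d$, $d+m-1$ and $n-d-m$ degrees of freedom. They are independent of each other and of the past. If the algorithm ever becomes undefined, continue these sequences with independent copies.

Cover $[k_0,e^{\kappa n}]$ by consecutive blocks of length $T$. At every time from $0$ until just after the last block, require

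$$n/2\le U_k''\le2n,\qquad U_k+U_k'\le\delta_0^2n/2 .$$

On every block, require

$$\sum(U_k+U_k')\le2T(2d+m),\qquad\sum\sqrt{U_k}\ge T\sqrt d/4 .$$

Finally, require the condition on $u_0$ in Lemma 8.

The sum $\sum\sqrt{U_k}$ is a $\sqrt T$-Lipschitz function of a standard Gaussian vector, with mean at least $T\sqrt d/2$. By Gaussian concentration, its requirement fails with probability at most $e^{-Td/32}\le e^{-\epsilon^3n/32}$. By chi-square tail bounds, each other requirement fails with probability at most $2e^{-\kappa'n}$, where $\kappa'>0$ does not depend on $\kappa$. For small $\kappa$, a union bound shows that all of them hold with probability at least $1-e^{-\kappa n}$.

These requirements imply $\sigma_k\le\delta_0$ and (14). By Lemmas 8 and 9, every time in $[k_0,e^{\kappa n}]$ is regular. Lemmas 6 and 8 now give (2). ∎

### A.3 Proof of Theorem 3

Notation is local to this proof. Constants $C\ge1$ depend only on the fixed parameters. Choose $\delta>0$ small, put $L_0=1/\delta$, and then take $n_0$ large. Let $R_k=u_k^\top Su_k$.

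Consider one step, dropping its index, and let $r=\|x\|$. Let $\sigma$ be the norm of the projection of $p$ on a plane containing $u$ and $Su$, chosen before $Q$. In the representation of Lemma 1, $\sigma^2=U'/(U+\|w\|^2)$, where $U'$ is chi-square with $d+1$ degrees of freedom. Call the step *good* if

$$\sigma\le\delta,\qquad n\sigma^2\le2U',\qquad p^\top Sp\ge1/(2K).$$

By Lemma 1, chi-square tails and concentration on the sphere, a step fails to be good with conditional probability $e^{-\Omega(n)}$. Likewise, $R_0\ge1/(2K)$ except with probability $e^{-\Omega(n)}$. We condition on such a start.

Put

$$(a',b')^\top=H\,(R,\ p^\top Su)^\top,\qquad v=a'u+b'p .$$

Then $x_+=x-\alpha Lrv=r(qu-bp)$, where $q=1-\alpha La'$ and $b=\alpha Lb'$. Almost surely $b\ne0$ and $x_+\neq0$. Let $\varphi=|b|/\sqrt{q^2+b^2}$.

Suppose that the step is good and $R\ge0$, and let $\vartheta=\min(R,1/(4K))$. Then

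$$\frac{x_+^\top(S-\vartheta I)x_+}{r^2(q^2+b^2)}\ge\frac{\varphi^2}{4K}-4\sigma\varphi\ge\frac{\varphi^2}{8K}-32K\sigma^2 .$$

The denominator is within a factor $2$ of $\|x_+\|^2$, so

$$R_+\ge\min\Big(R,\frac1{4K}\Big)+\frac{\varphi^2}{16K}-64K\sigma^2 .\tag{19}$$

In particular, a good step from $R>3\delta$ has $R_+\ge2\delta$.

Now consider a good step from $R\in[\delta,3\delta]$. The Armijo condition is equivalent to

$$\alpha L\,v^\top Sv\le2(1-c)\,v^\top Su.\tag{20}$$

Here $|a'|,|b'|\le C\delta$, $v^\top Su\ge M_1\delta^2$ and $v^\top Sv\le C\delta^3+b'^2$. Either $\alpha=1$, or $\alpha/\beta$ violates (20). Since $L\ge1/\delta$, both cases give

$$\alpha L\ge\frac{\delta^2}{C(\delta^3+b'^2)},\qquad\text{and hence}\qquad|b|\ge\frac1C\min\Big(\frac{|b'|}\delta,\ \delta\Big).$$

By (19), $R_+\ge\delta/2$. Since $f$ decreases, $\|x_+\|^2\le6r^2$, and so $\varphi\ge|b|/4$.

We have $b'=H_{21}R+H_{22}\|Su\|\rho$, where $\rho=p^\top Su/\|Su\|$ and $H_{22}\|Su\|\ge M_1/K$. Given the past, only $\rho$ is random. By Lemma 1, the distribution function of $\sqrt n\rho$ converges uniformly to that of $\sqrt U$, which has a bounded density. So, for a suitable $C$ and large $n$, the event $\mathcal B=\{|b'|\ge1/(C\sqrt n)\}$ has conditional probability at least $3/4$.

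For $n\ge\delta^{-4}$, a good step from $R\in[\delta,3\delta]$ therefore satisfies

$$n(R_+-R)\ge\frac{\mathbf 1_{\mathcal B}}{C\delta^2}-128K\,U'.$$

Choose $\theta>0$ with $\mathbb Ee^{256K\theta U'}\le2$. This choice does not involve $\delta$, so we may assume $e^{-2\theta/(C\delta^2)}\le1/4$. By Cauchy–Schwarz,

$$\mathbb E\big[e^{-\theta n(R_+-R)}\mathbf 1_{\rm good}\mid\text{past}\big]\le\sqrt{2\,(1/4+1/4)}=1 .$$

Let $\Phi_k=e^{-\theta nR_k}$ if every earlier step was good and began at $R\ge\delta$, and let $\Phi_k=0$ otherwise. The two cases above give $\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k+e^{-2\theta\delta n}$. Hence $\mathbb E\Phi_k\le(k+1)e^{-2\theta\delta n}$.

By Markov's inequality, the probability that $R$ first falls below $\delta$ at time $k$, after only good steps, is at most $(k+1)e^{-\theta\delta n}$. For small $\kappa$, a union bound shows that $R_k\ge\delta$ for all $k\le e^{\kappa n}$, with the stated probability.

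On this event, $f(x_k)\ge\delta L\|x_k\|^2/2$. We always have $v^\top Sv\le2M_2\,v^\top Su$, so (20) gives $\alpha L\ge1/C$. Therefore

$$f(x)-f(x_+)\ge c\,\alpha L^2r^2M_1R^2\ge\delta f(x)/C .$$

Decreasing $\kappa$ if necessary completes the proof. ∎

### A.4 Proof of Proposition 4

Let $\eta=\lambda H_k\in[\lambda M_1,1/15]$. Since $\eta\le2(1-c)$, the unit step is accepted. By homogeneity, take $\|x\|=1$. Let $z=(x^{(n)})^2/\|x\|^2$, so that $f(x)\ge0$ exactly when $z\le1/2$. Suppose this holds.

By Lemma 1, $p=\rho\hat g+\sqrt{1-\rho^2}\,\omega$, where $\omega$ is uniform on the unit sphere of $\hat g^\perp$ and independent of $\rho$. Put $\mu=\mathbb E\rho^2=d/(n+d-1)$. From $x_+=x-\eta\rho p$,

$$z_+-z=\frac N{\|x_+\|^2},\qquad N=-2\eta\rho\,p^\top v+\eta^2\rho^2\big((p^{(n)})^2-z\big),\qquad v=x^{(n)}e_n-zx,$$

where $e_n$ is the last basis vector. We have

$$\|v\|^2\le z,\qquad\hat g^\top v=-2z(1-z),\qquad\mathbb E[(p^{(n)})^2\mid\rho]\ge\frac{1-\rho^2}{2n}.$$

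In each fixed $L^s$ norm, $\rho$ is $O(\sqrt\mu)$ and the component of $\omega$ along a fixed unit vector is $O(n^{-1/2})$. For small $\mu$, these facts and $\|x_+\|\ge14/15$ give

$$\mathbb EN\ge\frac\mu C\Big(z+\frac1n\Big),\qquad\|N\|_{L^2}\le C\sqrt\mu\Big(z+\frac1n\Big),\qquad\big\|\,\|x_+\|^{-2}-1\big\|_{L^2}\le C\mu .$$

By Cauchy–Schwarz, $\mathbb E(z_+-z)\ge d/(Cn^2)$ once $d/n$ is small enough. Since $0\le z\le1$, optional stopping bounds the expected time until $z>1/2$ by $Cn^2/d$. ∎
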